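\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\im}{\mathrm{i}}

\title{Minimax estimation of the state noise in state space models:\\ Fourier zeros and spectral gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang and Politis consistently estimated the state noise density of a $d$-dimensional linear state space model, assuming that the known characteristic function $\psi$ of the measurement noise has no zeros. We determine how far their rate can be improved and their assumption weakened. The transition matrix $A$ is an unknown non-singular contraction, and the density ranges over a sufficiently large Sobolev ball of order $s>d/2$ with bounded fourth moments. For every measurement noise with all exponential moments, we find the minimax $L_2$ rate up to a factor $n^{o(1)}$. It depends on $\psi$ only through the local maxima of $|\psi|$ near $t$ and near $A^Tt$. For regular ordinary smooth noise of order $\beta$, with or without zeros, the rate is exactly $n^{-s/(2s+4d\beta+d)}$. We also let $\psi$ vanish on balls of radius $g$, with the state noise $\epsilon$ satisfying $\E|A^{-1}\epsilon|^2\le\sigma^2$. Let $j_d$ be the first positive zero of the Bessel function $J_{d/2-1}$. If $\sigma g>2j_d$, one such ball destroys identifiability. If $\sigma g<2j_d$, infinitely many sufficiently separated balls leave the ordinary smooth rate unchanged.
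\end{abstract}

\section{Introduction}
A linear state space model describes an autoregressive signal $X_{j+1}=AX_j+\epsilon_{j+1}$ that is recorded with a measurement noise $\eta_j$. The law of $\eta_j$ can often be found by calibrating the sensor. The law of the state noise $\epsilon_j$, which is needed to calibrate predictions of the state, usually has to be learned from the data.

Zhang, Wang and Politis \cite{ZWP} estimated the density of $\epsilon_j$ by deconvolving the one-step residuals; see \cite{KDD} for a related method in time-varying systems. A residual contains two measurement errors, so their estimator divides by $\psi(t)\psi(-A^Tt)$, where $\psi$ is the characteristic function of the measurement noise. They assumed a strictly positive lower bound on $|\psi(t)|$ at every $t$ and proved consistency in $L_2$. For ordinary smooth noise of order $\beta$ and Sobolev smoothness $s$, their proof gives the rate $n^{-s/(2s+4d\beta+d+2)}$. They gave no lower bound. This leaves two questions: must every estimator pay for two deconvolutions, and must $\psi$ be free of zeros?

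Much is known for independent data. Fan \cite{Fan} found the optimal rates when $\psi$ has no zeros. Devroye \cite{Dev} proved consistency when the zeros form a null set. Hall and Meister \cite{HM} showed that isolated zeros can slow down the optimal rate, and Belomestny and Goldenshluger \cite{BG} found moment conditions on the target that restore it. The closest work to our upper bound is that of Meister and Neumann \cite{MN}, who showed that replicated measurements remove the effect of oscillating zeros. We borrow their idea of sharing a frequency between several observations, although no state is measured twice in our model. For dependent data, Dedecker, Samson and Taupin \cite{DST} estimated the parameters of a noisy autoregression. Lacour \cite{Lac} estimated the transition density of a noisy Markov chain at a rate with doubled ill-posedness, and reported a matching lower bound of Cl\'emen\c{c}on for the joint density of two states. There the target is a free function of two states and $\psi$ has no zeros, so that bound does not apply to our problem.

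Example \ref{ex1} illustrates our answers in dimension one.

\begin{example}\label{ex1}
Let $X_{j+1}=aX_j+\epsilon_{j+1}$ and $Y_j=X_j+\eta_j$ with $0<|a|<1$. Let the density of $\epsilon_1$ range over a sufficiently large Sobolev ball of order $s>1/2$ with bounded fourth moments.

(N1) If $\psi(t)=(1+t^2)^{-1/2}$, as in the simulations of \cite{ZWP}, the minimax rate is $n^{-s/(2s+5)}$. The classical rate for independent data is $n^{-s/(2s+3)}$, so the second deconvolution is unavoidable.

(N2) If $\eta_1$ is uniform on $[-1,1]$, then $\psi(t)=\sin t/t$ and the estimator of \cite{ZWP} divides by zero. The minimax rate is still $n^{-s/(2s+5)}$.

(N3) Suppose $\psi$ vanishes on intervals of length $2g$, and the variance of $\epsilon_1$ is at most $v^2$. For $a=0$ the density would not be identifiable, whatever $v>0$ is. For $a\ne0$ it is still not identifiable if $vg>\pi|a|$. If $vg<\pi|a|$, however, there are such noises, with infinitely many gaps, for which the minimax rate is again $n^{-s/(2s+5)}$.
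\end{example}

In general, we prove an upper and a lower bound for every centred measurement noise with $2d+6$ moments, without conditions on the zeros or the decay of $\psi$. The two bounds match up to constants for regular ordinary smooth noise, and up to $n^{o(1)}$ for every noise with all exponential moments. The lower bound is the harder part, because the likelihood does not factorize and revealing a neighbouring state removes one of the two deconvolutions.

Chapter \ref{prelim} contains the notations and assumptions. Chapter \ref{est} presents the estimator and the two bounds. Chapter \ref{gaps} treats spectral gaps, and chapter \ref{conc} concludes. Proofs are given in the appendix.

\section{Preliminary}\label{prelim}
We observe $Y_1,\dots,Y_n\in\R^d$ from the stationary model
\begin{equation}\label{model}
X_{j+1}=AX_j+\epsilon_{j+1},\qquad Y_j=X_j+\eta_j,\qquad j\in\Z .
\end{equation}
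The model of \cite{ZWP} has $Y_j=BX_j+\eta_j$ with $B$ known and non-singular, and multiplication by $B^{-1}$ reduces it to \eqref{model}. We write $f$ for the density of $\epsilon_1$, and $\phi,\psi$ for the characteristic functions of $\epsilon_1,\eta_1$. The Fourier transform is $\mathcal Ff(t)=\int f(x)e^{\im t^Tx}dx$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Positive constants $c,C$ may change between lines. They may depend on $A$, $\psi$ and other fixed parameters, but not on $n$ or $f$.

Put $K=2d+6$. For $\rho>0$ define the envelopes
\[
\Psi_\rho(t)=\max_{|u|\le\rho}|\psi(t+u)|,\qquad
\Psi^*_\rho(t)=\max_{|\gamma|\le K}\ \max_{|u|\le\rho}|\partial^\gamma\psi(t+u)|,
\]
which are bounded even functions, and the weights
\[
w_\rho(t)=\Psi_\rho(t)\Psi_\rho(A^Tt),\qquad w^*_\rho(t)=\Psi^*_\rho(t)\Psi^*_\rho(A^Tt).
\]
For any weight $w\ge0$, the cut-off that balances bias and variance is
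\begin{equation}\label{cutoff}
T_n[w]=\sup\{T\ge0: J_w(T)\le n\},\qquad J_w(T)=T^{2s}\int_{|t|\le T}w(t)^{-2}dt .
\end{equation}
By monotone convergence, $J_w(T_n[w])\le n$. Finally, for $\beta\ge0$ and a fixed non-singular matrix $\Theta$, let
\[
\pi_\beta(t)=\prod_{l=1}^d\big(1+(\Theta t)_l^2\big)^{-\beta/2}.
\]
The ordinary smooth assumption of \cite{ZWP} is $|\psi|\ge c\pi_\beta$ with $\Theta=(B^{-1})^T$.

\medskip
\textbf{Assumptions}

1). The sequences $(\epsilon_j)$ and $(\eta_j)$ are i.i.d.\ and independent of each other. The matrix $A$ is fixed and non-singular, with $\|A\|<1$. The law of $\eta_1$ is known, $\E\eta_1=0$ and $\E|\eta_1|^K<\infty$. This law need not have a density.

2). For given $s>d/2$ and $L>0$, $f$ belongs to the class $\mathcal S$ of densities with mean zero and
\[
\int|x|^4f(x)dx\le L,\qquad \int|\phi(t)|^2(1+|t|)^{2s}dt\le L .
\]

3). (Used only in corollary \ref{cor1}.) One of the following holds.

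3.a) (Light tails) $\E e^{\lambda|\eta_1|}<\infty$ for every $\lambda>0$.

3.b) (Regular ordinary smooth) For every $\rho>0$ there is $c_\rho>0$ with $\Psi_\rho\ge c_\rho\pi_\beta$, and
\begin{equation}\label{deriv}
|\partial^\gamma\psi|\le C\pi_\beta\quad\text{for }|\gamma|\le K .
\end{equation}

\begin{remark}
Assumption 3.a) covers Gaussian noise and every bounded noise, including discrete and singular laws. Assumption 3.b) covers $\psi=\pi_\beta$, and hence the measurement noise in models (O1) and (O2) of \cite{ZWP}. For integer $\beta\ge1$ it also covers $\psi(t)=\prod_l(\sin t_l/t_l)^\beta$, which vanishes to order $\beta$ on infinitely many hyperplanes.
\end{remark}

\begin{definition}
A sequence $\delta_n$ is a \emph{lower rate} on a class of densities if, for some $c>0$ and all large $n$,
\[
\inf_{\widetilde f}\ \sup_f\ \Pb\big(\|\widetilde f-f\|_{L_2}\ge c\delta_n\big)\ge1/8 .
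\]
The infimum is over all estimators based on $Y_1,\dots,Y_n$, including those that use $A$. A lower rate is the \emph{minimax rate} if some estimator that is not given $A$ has error $O_p(\delta_n)$ uniformly over the class.
\end{definition}

\section{Minimax estimation in state space models}\label{est}
The residuals $W_j=Y_j-AY_{j-1}=\epsilon_j+\eta_j-A\eta_{j-1}$ determine the observations, since $Y_j=\sum_{l\ge0}A^lW_{j-l}$. For any finitely supported sequence $(t_j)$,
\begin{equation}\label{joint}
\E\exp\Big(\im\sum_jt_j^TW_j\Big)=\prod_j\phi(t_j)\,\psi(t_j-A^Tt_{j+1}).
\end{equation}
In particular, one residual has characteristic function $\omega(u)=\phi(u)\psi(u)\psi(-A^Tu)$. For three consecutive residuals, write $H(u,t,v)=\E\exp\{\im(u^TW_{j+1}+t^TW_j+v^TW_{j-1})\}$. Whenever the denominator is not zero, \eqref{joint} gives
\begin{equation}\label{ident}
\phi(t)=\frac{H(u,t,v)\,\psi(-A^Tu)\,\psi(v)}{\omega(u)\,\omega(v)\,\psi(t-A^Tu)\,\psi(v-A^Tt)} .
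\end{equation}
The estimator of \cite{ZWP} is based on the case $u=v=0$. We choose $u$ and $v$ so that the last two factors of the denominator are as large as possible.

Fix tuning constants $r>0$ and $0<\kappa<1/2$, and let $m=\lfloor n/3\rfloor$. The estimator is built in three steps.

1. From the first $m$ observations compute the estimator of \cite{ZWP},
\[
\widehat A=\Big(\sum_{j=3}^mY_jY_{j-2}^T\Big)\Big(\sum_{j=3}^mY_{j-1}Y_{j-2}^T\Big)^+,
\]
where $^+$ denotes the pseudo-inverse. Put $\widehat W_j=Y_j-\widehat AY_{j-1}$ and
\[
\widehat\omega(u)=\frac1{m-1}\sum_{j=2}^me^{\im u^T\widehat W_j},\qquad
\widehat U=\{u:|u|\le r,\ |\widehat\omega(u)|\ge\kappa\}.
\]

2. For each $t$, let $u_t$ maximize $|\psi(t-\widehat A^Tu)|$ and let $v_t$ maximize $|\psi(v-\widehat A^Tt)|$ over $\widehat U$, with ties broken lexicographically. Let $\widehat w(t)$ be the product of the two maxima, and let $\widehat T=T_n[\widehat w]$.

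3. From the last third of the sample compute
\[
\widehat H(u,t,v)=\frac1m\sum_{j=n-m}^{n-1}\exp\{\im(u^T\widehat W_{j+1}+t^T\widehat W_j+v^T\widehat W_{j-1})\}.
\]
Define $\widehat\phi(t)$ by putting $\widehat H,\widehat\omega,\widehat A,u_t,v_t$ into \eqref{ident}, and set
\[
\widehat f(x)=\Re\ \frac1{(2\pi)^d}\int_{|t|\le\widehat T}\widehat\phi(t)e^{-\im t^Tx}dt .
\]
This is well defined because $J_{\widehat w}(\widehat T)\le n$.

\begin{theorem}\label{thm1}
Suppose assumptions 1) and 2). Let $U_f=\{u:|u|\le r/2,\ |\omega(u)|\ge2\kappa\}$ and
\[
w_f(t)=\max_{u\in U_f}|\psi(t-A^Tu)|\times\max_{v\in U_f}|\psi(v-A^Tt)| .
\]
Then $\|\widehat f-f\|_{L_2}=O_p(T_n[w_f]^{-s})$ uniformly over $f\in\mathcal S$. Moreover, there is $\rho>0$ such that $w_f\ge w_\rho$ for all $f\in\mathcal S$.
\end{theorem}

The next theorem gives a bound of the same form for all estimators, however many residuals they combine.

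\begin{theorem}\label{thm2}
Suppose assumptions 1) and 2), and fix $R>0$. There are $L_0=L_0(s,d,R)$ and $c>0$ such that the following holds for $L\ge L_0$ and all large $n$. If $2\le T\le n$ and
\begin{equation}\label{lowcond}
T^{2s}\int_{|t|\le T}\frac{dt}{\Psi_R^*(t)^2\,\Psi_R^*(A^Tt)^2}\ \ge\ n\Big(\frac{\log n}{\log T}\Big)^2,
\end{equation}
then every estimator $\widetilde f$, even one that uses $A$, satisfies
\[
\sup_{f\in\mathcal S}\Pb\big(\|\widetilde f-f\|_{L_2}\ge cT^{-s}\big)\ge1/8 .
\]
The supremum may be restricted to densities with $\int|x|^2f\le C_d/R^2$, where $C_d$ depends only on $d$.
\end{theorem}

\begin{corollary}\label{cor1}
Suppose assumptions 1) and 2), with $L$ sufficiently large.

1. Suppose 3.a), and let $T_n=T_n[w_1]$, which is the solution $T$ of
\[
T^{2s}\int_{|t|\le T}\frac{dt}{\Psi_1(t)^2\,\Psi_1(A^Tt)^2}=n .
\]
For every $0<\tau<1$, $\|\widehat f-f\|_{L_2}=O_p\big((T_{n^{1-\tau}})^{-s}\big)$ uniformly over $\mathcal S$, and $(T_{n^{1+\tau}})^{-s}$ is a lower rate on $\mathcal S$. Both sequences are within a factor $n^{\tau/2}$ of $T_n^{-s}$.

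2. Under 3.b), the minimax rate on $\mathcal S$ is $n^{-s/(2s+4d\beta+d)}$, and $\widehat f$ attains it.
\end{corollary}

\begin{remark}
Part 2 shows that the term $+2$ in the exponent obtained from \cite{ZWP} can be removed, while the term $4d\beta$ cannot be lowered. In part 1 the loss is in the sample size, so slow rates can still be found up to constants. For example, non-degenerate Gaussian noise gives $T_n\asymp\sqrt{\log n}$ and the minimax rate $(\log n)^{-s/2}$.
\end{remark}

\section{Spectral gaps in state space models}\label{gaps}
Now let $\psi$ vanish on whole balls. Formula \eqref{ident} can step out of a ball of radius $g$ if $\omega(u)\ne0$ for some $u$ with $|A^Tu|>g$. Whether such a point must exist is decided by an uncertainty principle.

Let $j_d$ be the first positive zero of $J_{d/2-1}$, so that $j_1=\pi/2$. Ehm, Gneiting and Richards \cite{EGR} proved the following inequality, which for $d=1$ is due to Bohman \cite{Boh}. If the characteristic function of a random vector $V\in\R^d$ vanishes outside the ball of radius $g$ centred at the origin, then
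\begin{equation}\label{EGR}
\E|V|^2\ge4j_d^2/g^2 .
\end{equation}
We consider the class $\mathcal S_\sigma=\{f\in\mathcal S:\int|A^{-1}x|^2f(x)dx\le\sigma^2\}$.

\begin{theorem}\label{thm3}
Suppose assumptions 1) and 2), and let $\sigma,g>0$.

1. Suppose $\sigma g>2j_d$ and $\psi$ vanishes on some ball of radius $g$. For $L$ sufficiently large, two different densities in $\mathcal S_\sigma$ give the same law of $(Y_j)_{j\in\Z}$. Both are Schwartz functions with compactly supported Fourier transforms.

2. Suppose $\sigma g<2j_d$. There is $D=D(A,\sigma,g)$ with the following property. Assume $|\psi|\ge c\pi_\beta$ outside a union of closed balls of radius $g$, whose centres are at distance at least $D$ from each other and from the origin. Then, for every sufficiently large $r$ and sufficiently small $\kappa$,
\[
\|\widehat f-f\|_{L_2}=O_p\big(n^{-s/(2s+4d\beta+d)}\big)\quad\text{uniformly over }\mathcal S_\sigma .
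\]
If also \eqref{deriv} holds and $L$ is sufficiently large, this is the minimax rate on $\mathcal S_\sigma$.
\end{theorem}

Below, $f_\circ$ denotes an even Schwartz density whose characteristic function is non-negative and vanishes for $|t|\ge1$. One may take a multiple of $|\mathcal F\chi|^2$, with $\chi\ge0$ smooth, even and supported in $\{|t|<1/2\}$.

\begin{example}[A noise with infinitely many gaps]\label{ex2}
Let $g_0>0$ and $D>g_0+1$. Take a smooth, even, $2D\Z^d$-periodic function $\chi_0\ge0$ whose zero set is the union of the closed balls of radius $g_0$ centred at $(D,0,\dots,0)^T+2D\Z^d$.

Let $\chi_1$ be the $2D\Z^d$-periodization of the Fourier transform of $f_\circ\star(1+|x|^2)^{-2d-4}$, where $\star$ is convolution. It is non-negative, because $(1+|x|^2)^{-2d-4}$ is a mixture of Gaussian functions. It vanishes on the balls, and its Fourier coefficients are positive and of exact order $(1+|l|^2)^{-2d-4}$, $l\in\Z^d$.

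Hence $\chi_0+M\chi_1$ has positive Fourier coefficients for large $M$. After normalization it is the characteristic function $\psi_1$ of a symmetric lattice law with $K$ moments. The characteristic function $\psi=\psi_1\pi_\beta$ vanishes exactly on the balls and satisfies \eqref{deriv}. For each $g>g_0$, it satisfies $|\psi|\ge c\pi_\beta$ outside the concentric balls of radius $g$. So part 1 applies if $\sigma g_0>2j_d$, and part 2 applies if $\sigma g_0<2j_d$ and $D$ is large.
\end{example}

\begin{remark}
Example \ref{ex2} shows that the constant $2j_d$ cannot be improved in either part of theorem \ref{thm3}. The separation $D$ required in part 2 may grow as $\sigma g$ approaches $2j_d$, and we make no claim at equality.

The dynamics are essential in part 2. If $A=0$, the two densities in \eqref{fpm} below give the same observations for an arbitrary $f_1$. A single gap then destroys identifiability under every variance bound.
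\end{remark}

\section{Conclusions}\label{conc}
The double deconvolution in \cite{ZWP} cannot be avoided over Sobolev classes, but the assumption that $\psi$ has no zeros can. For light-tailed noise, the minimax rate is given up to $n^{o(1)}$ by the usual balance of bias and variance, with $|\psi|$ replaced by its local maximum. For regular ordinary smooth noise this balance gives the exact order. Well separated gaps of radius $g$ in an ordinary smooth $\psi$ are harmless when $\sigma g<2j_d$, while a single gap prevents identification when $\sigma g>2j_d$. Our results concern a fixed non-singular $A$ and known smoothness $s$. Adaptation to $s$ and the behaviour as $A$ becomes singular are not treated.

\appendix
\section{Proof of theorem \ref{thm1}}
Write $\xi_j=(\epsilon_j,\eta_j)$. We need a standard variance bound.

\begin{lemma}\label{lemvar}
Let $G_j=G(\xi_j,\xi_{j-1},\dots)$ be square integrable. Suppose that replacing $\xi_{-l}$ by an independent copy changes $G_0$ by at most $e_l$ in root mean square. Then the average of $m$ consecutive $G_j$ has variance at most $(\sum_{l\ge0}e_l)^2/m$.
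\end{lemma}

\begin{proof}
Put $e_l=0$ for $l<0$. By the Efron--Stein inequality, the variance of $\sum_{j=1}^mG_j$ is at most $\sum_{i\in\Z}(\sum_{j=1}^me_{j-i})^2\le m(\sum_le_l)^2$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm1}]
All bounds below are uniform over $\mathcal S$. By the moment conditions, $\phi$, $\psi$, $\omega$ and the characteristic function $\phi_X$ of $X_1$ are uniformly Lipschitz. Since $\omega(0)=1>2\kappa$ and $A$ is non-singular, both $U_f$ and $A^TU_f$ contain a fixed ball $\{|u|\le\rho\}$. This proves $w_f\ge w_\rho$.

\emph{Step 1: the first third of the sample.} The densities in $\mathcal S$ are uniformly bounded because $s>d/2$. Let $e$ be a unit vector and $\delta^2=\E(e^T\epsilon_1)^2$. The set $\{|e^Tx|\le2\delta,\ |x|^4\le4L\}$ has probability at least $1/2$ and volume at most $C\delta$, so $\delta\ge c$. Hence $\Sigma_X=\E X_1X_1^T$ has a uniformly bounded inverse.

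Lemma \ref{lemvar} applies to the entries of $Y_jY_{j-1}^T$ and $Y_jY_{j-2}^T$ with $e_l=C\|A\|^l$, by Cauchy's inequality and the fourth moments. Their means are $A\Sigma_X$ and $A^2\Sigma_X$. Therefore $\|\widehat A-A\|=O_p(n^{-1/2})$.

It follows that replacing $\widehat W_j$ by $W_j$ changes $\widehat\omega$ by $O_p(n^{-1/2})$, uniformly on $|u|\le r$. The $W_j$ with even indices are i.i.d., and so are those with odd indices. The function $u\mapsto e^{\im u^TW_j}$ has the square integrable Lipschitz constant $|W_j|$. By the bracketing inequality for Lipschitz classes \cite[Example 19.7 and Corollary 19.35]{vdV}, each of the two empirical characteristic functions has expected uniform error at most $Cn^{-1/2}$ on $|u|\le r$. Thus, for large $M$ and $n$, the event
\[
\Omega=\Big\{\|\widehat A-A\|+\sup_{|u|\le r}|\widehat\omega(u)-\omega(u)|\le Mn^{-1/2}\Big\}
\]
has probability as close to one as we wish. We work on $\Omega$ and let constants depend on $M$.

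\emph{Step 2: the cut-off.} Since $w_f,\widehat w\le1$, both $T_n[w_f]$ and $\widehat T$ are at most $\overline T=Cn^{1/(2s+d)}$, and $\overline T=o(\sqrt n)$. Let $|t|\le\overline T$ and $u,v\in U_f$. The points $(\widehat A^T)^{-1}A^Tu$ and $v+(\widehat A-A)^Tt$ are within $o(1)$ of $u$ and $v$, so they belong to $\widehat U$ for large $n$. Using them in the definition of $\widehat w$ gives $\widehat w(t)\ge w_f(t)$. Hence $\widehat T\ge T_n[w_f]$.

\emph{Step 3: decoupling.} Replace $(\xi_j)_{j\le m}$ by an independent copy, and call the resulting processes $X^\circ,Y^\circ$. They have the stationary law and are independent of $Y_1,\dots,Y_m$. Define $H^\circ$ and $\phi^\circ$ like $\widehat H$ and $\widehat\phi$, using $Y^\circ$ in the last third of the sample and keeping $\widehat A,\widehat\omega,u_t,v_t$.

For the indices involved, $|Y_j-Y_j^\circ|\le\|A\|^{m-2}|X_m-X_m^\circ|$. So, outside an event of vanishing probability, $|\widehat H-H^\circ|\le n^{-1/2}$ for all $|u|,|v|\le r$ and $|t|\le\overline T$. In that case
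\begin{equation}\label{couple}
\int_{|t|\le\widehat T}|\widehat\phi-\phi^\circ|^2dt\le\frac Cn\int_{|t|\le\widehat T}\widehat w^{-2}dt\le C\widehat T^{-2s}.
\end{equation}

\emph{Step 4: variance and bias.} Condition on $Y_1,\dots,Y_m$, and write $\E^\circ$ for the conditional expectation. Fix $|t|\le\widehat T$ with $\widehat w(t)>0$, and put $u=u_t$, $v=v_t$, $\Delta=A-\widehat A$. Dropping the circles on the variables, the phase of a term of $H^\circ$ is
\begin{align}
&u^TW_{j+1}+t^TW_j+v^TW_{j-1}+u^T\Delta Y_j+t^T\Delta Y_{j-1}+v^T\Delta Y_{j-2}\label{ph1}\\
&\qquad=u^TY_{j+1}+(t-\widehat A^Tu)^TY_j+(v-\widehat A^Tt)^TY_{j-1}-(\widehat A^Tv)^TY_{j-2}.\label{ph2}
\end{align}
The first three terms of \eqref{ph1} involve only $\xi_{j-2},\dots,\xi_{j+1}$, and the other three have bounded coefficients. So lemma \ref{lemvar} applies with $e_l=C\|A\|^l$, uniformly in $t$. The conditional variance of $\phi^\circ(t)$ is therefore at most $C/(n\widehat w(t)^2)$.

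For the mean we use \eqref{ph2}. Its state part equals $u^T\epsilon_{j+1}+t'^T\epsilon_j+v'^T\epsilon_{j-1}+z^TX_{j-2}$, where
\[
t'=t+\Delta^Tu,\qquad v'=v+A^Tt'-\widehat A^Tt,\qquad z=A^Tv'-\widehat A^Tv .
\]
Here $|t'-t|\le Cn^{-1/2}$ and $|v'-v|+|z|\le C(1+|t|)n^{-1/2}$. The measurement noise contributes four factors. Two of them cancel exactly the two possibly small factors in the denominator of $\phi^\circ$, which leaves
\[
\E^\circ\phi^\circ(t)=\phi(u)\phi(t')\phi(v')\phi_X(z)\,
\frac{\psi(u)\psi(-\widehat A^Tu)\psi(v)\psi(-\widehat A^Tv)}{\widehat\omega(u)\widehat\omega(v)} .
\]
By the Lipschitz bounds and $|\widehat\omega(u)|,|\widehat\omega(v)|\ge\kappa$,
\[
|\E^\circ\phi^\circ(t)-\phi(t)|\le Cn^{-1/2}\big(1+|t||\phi(t)|\big).
\]
We have $\int_{|t|\le T}|t|^2|\phi|^2dt\le CT^d$ for all $T>0$. This is clear for $T\le1$, and for $T>1$ the integral is at most $LT$ because $2s>1$. Since $\widehat w\le1$, we obtain
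\[
\E^\circ\int_{|t|\le\widehat T}|\phi^\circ-\phi|^2dt\le\frac Cn\int_{|t|\le\widehat T}\widehat w^{-2}dt\le C\widehat T^{-2s}.
\]
Also $\int_{|t|>\widehat T}|\phi|^2dt\le L\widehat T^{-2s}$. The theorem follows from Markov's inequality, \eqref{couple}, Plancherel's theorem and step 2.
\end{proof}

\section{Proofs of theorem \ref{thm2} and corollary \ref{cor1}}
Let $b=R/(4\sqrt d)$. Let $f_*$ be the density proportional to $f_\circ\star(1+|x|^2)^{-d-3}$, and put $f_0(x)=b^df_*(bx)$. Then $f_0$ is even and $f_0(x)\asymp(1+|x|^2)^{-d-3}$. Its fourth moment is finite, and its second moment is a multiple of $R^{-2}$. Its characteristic function $\phi_0$ vanishes for $|t|\ge b$, and $\partial^\gamma\phi_0\in L_2$ for $|\gamma|\le d+3$.

Let $\Lambda=4b\Z^d+(2b,\dots,2b)^T$, and let $\Lambda_+$ consist of its points with positive first coordinate. For $k\in\Lambda$ put
\[
p_k=\Psi^*_{R/2}(k),\qquad q_k=\Psi^*_{R/2}(A^Tk).
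\]
Given a set $\mathcal K\subset\Lambda_+\cap\{|k|\le2n\}$ and real numbers $a=(a_k)_{k\in\mathcal K}$ with $\sum|a_k|\le1/2$, define
\[
f_a=f_0(1+h),\qquad h(x)=\sum_{k\in\mathcal K}a_k\cos(k^Tx).
\]
This is an even density because $\phi_0(k)=0$. Let $P_a$ be the law of $(Y_1,\dots,Y_n)$ when $f=f_a$. We write $\E_0$ for expectation when $f=f_0$.

The plan is to expand the derivative of the likelihood into runs of perturbed state noises, each flanked by two unperturbed ones. The first lemma shows that a run costs one deconvolution at each end. For a run of length $\ell\ge1$, define the block
\[
\mathcal D_j=\big(\epsilon_j+\eta_j,\ W_{j+1},\dots,W_{j+\ell},\ \epsilon_{j+\ell+1}-A\eta_{j+\ell},\ \eta_{j+\ell+1}\big),
\]
which is a function of $\xi_j,\dots,\xi_{j+\ell+1}$.

\begin{lemma}\label{lemblock}
There is $C$ such that, for all $\ell\ge1$ and $k_1,\dots,k_\ell\in\Lambda$,
\[
\E_0\Big|\E_0\Big[\exp\Big(\im\sum_{i=1}^\ell k_i^T\epsilon_i\Big)\,\Big|\,\mathcal D_0\Big]\Big|^2\le C\,q_{k_1}^2\,p_{k_\ell}^2 .
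\]
\end{lemma}

\begin{proof}
Add $\eta_1,\dots,\eta_{\ell-1}$ to the conditioning variables. This can only increase the left side. Since $\epsilon_i=W_i-\eta_i+A\eta_{i-1}$, the exponential is now a known factor of modulus one times
\[
V=\exp\big(\im(A^Tk_1)^T\eta_0-\im k_\ell^T\eta_\ell\big).
\]
The conditioning variables are equivalent to
\[
Z=\begin{cases}
(\epsilon_0+\eta_0,\ \epsilon_1+\eta_1-A\eta_0,\ \epsilon_2-A\eta_1),&\ell=1,\\
(\epsilon_0+\eta_0,\ \epsilon_1-A\eta_0,\ \epsilon_\ell+\eta_\ell,\ \epsilon_{\ell+1}-A\eta_\ell),&\ell\ge2,
\end{cases}
\]
together with variables that are independent of $(Z,V)$. So it suffices to bound $\E_0|\E_0[V|Z]|^2$. We use a weighted $\chi^2$ bound of the type in \cite{Fan}.

Let $N\in\{3,4\}$ be the number of vector components of $Z$. Let $G_0$ be the density of $Z$, and put $G(x)=G_0(x)\E_0[V|Z=x]$. Restricting $(\eta_0,\eta_\ell)$ to a bounded set shows that $G_0(x)\ge c\prod_{i=1}^N(1+|x_i|^2)^{-d-3}$. Hence
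\[
\E_0|\E_0[V|Z]|^2=\int\frac{|G|^2}{G_0}dx\le C\int|G(x)|^2\prod_{i=1}^N(1+|x_i|^2)^{d+3}dx .
\]
By Plancherel's theorem, the right side is a linear combination of squared $L_2$ norms of derivatives of
\[
\mathcal FG(z)=\psi\big(A^Tk_1+z_1-A^Tz_2\big)\,\psi\big(-k_\ell+z_{N-1}-A^Tz_N\big)\prod_{i=1}^N\phi_0(z_i),
\]
of order at most $d+3$ in each $z_i$. Each factor $\psi$ involves two of the $z_i$, so it receives at most $K$ derivatives. On the support of the product, the arguments of the two factors are within $2b\le R/2$ of $A^Tk_1$ and $-k_\ell$. Leibniz's rule gives the result.
\end{proof}

\begin{lemma}\label{lemTV}
There is $C$ such that the following holds for all large $n$ and all $\mathcal K,a$ as above. If $a'$ is obtained from $a$ by changing the sign of $a_k$, then
\[
\sup_E|P_a(E)-P_{a'}(E)|\le C\sqrt n\,|a_k|\Big(p_k+\sum_{l\in\mathcal K}|a_l|p_l\Big)\Big(q_k+\sum_{l\in\mathcal K}|a_l|q_l\Big).
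\]
\end{lemma}

\begin{proof}
\emph{Step 1: only finitely many noises matter.} Let $\E_a$ denote expectation when $\epsilon_j$ has density $f_a$ for $|j|\le n$ and density $f_0$ otherwise, with $X_j=\sum_{l\ge0}A^l\epsilon_{j-l}$. We claim that $(Y_1,\dots,Y_n)$ still has law $P_a$.

It is enough to check the law of $X_0$. In the stationary model its characteristic function is $\prod_{l\ge0}\mathcal Ff_a((A^T)^lt)$. The first factor vanishes for $|t|>3n$. For $|t|\le3n$, $l>n$ and $n$ large, we have $|(A^T)^lt|\le b$, and $\mathcal Ff_a=\phi_0$ on this ball. So the replacement does not change the product.

\emph{Step 2: expansion into runs.} Put $h_j=h(\epsilon_j)$ for $|j|\le n$ and $h_j=0$ otherwise. For an event $E$ determined by $Y_1,\dots,Y_n$,
\[
\frac{\partial}{\partial a_k}P_a(E)=\E_0\Big[\mathbf 1_E\sum_{|j|\le n}\cos(k^T\epsilon_j)\prod_{i\ne j}(1+h_i)\Big].
\]
Expand the product to the right of $j$, stopping when the term $1$ is chosen for the first time:
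\[
\prod_{i>j}(1+h_i)=\sum_{j'=j}^n\ \prod_{j<i\le j'}h_i\prod_{i>j'+1}(1+h_i).
\]
Do the same to the left of $j$, and write the cosines in the resulting run as exponentials. With the convention $a_{-l}=a_l$, this gives the finite sum
\begin{equation}\label{expand}
\frac{\partial}{\partial a_k}P_a(E)=\sum_{\ell\ge1}\sum_{\nu=1}^\ell\ \sum_{k_1,\dots,k_\ell}2^{-\ell}\Big(\prod_{i\ne\nu}a_{k_i}\Big)\,\E_a\Big[\mathbf 1_E\sum_j\zeta_j\Big].
\end{equation}
Here $k_\nu=\pm k$, the other $k_i$ range over $\mathcal K\cup(-\mathcal K)$, the index $j$ satisfies $-n\le j+1\le j+\ell\le n$, and
\[
\zeta_j=\exp\Big(\im\sum_{i=1}^\ell k_i^T\epsilon_{j+i}\Big)\Big/\prod_{i=0}^{\ell+1}(1+h_{j+i}).
\]

\emph{Step 3: one type of run.} Fix $\ell$ and $k_1,\dots,k_\ell$. As $j$ ranges over a residue class modulo $\ell+2$ in $\Z$, the blocks $\mathcal D_j$ are independent. Together they determine every residual. Indeed, $W_{j+\ell+1}$ is the sum of the last two entries of $\mathcal D_j$, and $W_j=(\epsilon_j+\eta_j)-A\eta_{j-1}$, where $\eta_{j-1}$ is the last entry of the preceding block. Hence they determine $E$.

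Within this residue class we may therefore replace $\zeta_j$ by $\overline\zeta_j=\E_a[\zeta_j|\mathcal D_j]$. These variables are independent, with mean $\prod_i\phi_0(k_i)=0$. By Bayes' formula, the bound $1+h\ge1/2$ and lemma \ref{lemblock},
\[
\E_a|\overline\zeta_j|^2=\E_0\frac{\big|\E_0[\exp(\im\sum_ik_i^T\epsilon_{j+i})|\mathcal D_j]\big|^2}{\E_0[\prod_{i=0}^{\ell+1}(1+h_{j+i})|\mathcal D_j]}\le C\,2^\ell q_{k_1}^2p_{k_\ell}^2 .
\]
There are at most $2n+1$ indices $j$, split among $\ell+2$ residue classes. Cauchy's inequality, first within each class and then across the classes, gives
\begin{equation}\label{run}
\Big|\E_a\Big[\mathbf 1_E\sum_j\zeta_j\Big]\Big|\le C\sqrt{n\ell}\ 2^{\ell/2}q_{k_1}p_{k_\ell}.
\end{equation}

\emph{Step 4: summation.} Let $\Pi$ be the product of the two brackets in the statement. For fixed $\ell$ and $\nu$, each index outside $\{1,\nu,\ell\}$ contributes a factor $\sum_{l\in\mathcal K}|a_l|\le1/2$. Thus
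\[
\sum_{k_1,\dots,k_\ell}2^{-\ell}\Big(\prod_{i\ne\nu}|a_{k_i}|\Big)q_{k_1}p_{k_\ell}\le2^{3-\ell}\,\Pi .
\]
By \eqref{expand} and \eqref{run}, $|\partial P_a(E)/\partial a_k|\le C\sqrt n\,\Pi\sum_\ell\ell^{3/2}2^{-\ell/2}\le C\sqrt n\,\Pi$. The same bound holds on the whole segment from $a$ to $a'$, and integration finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm2}]
Put $\lambda=\log n/\log T\ge1$. The cubes of side $4b$ centred at the points of $\Lambda$ tile $\R^d$. If $t$ lies in the cube of $\pm k$, it is within $R/2$ of $\pm k$, so $p_kq_k\le w_R^*(t)$. Let $\mathcal K_0$ consist of the $k\in\Lambda_+$ whose cube meets $\{|t|\le T\}$. It has at most $CT^d$ points, all with $|k|\le T+R\le2n$, and \eqref{lowcond} gives
\[
\sum_{k\in\mathcal K_0}(p_kq_k)^{-2}\ge c\,n\lambda^2T^{-2s}.
\]
Let $0<\delta\le1$ be a small constant. We choose a set $\mathcal K$ and amplitudes $\alpha_k$ in two cases.

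If $p_kq_k\le n^{-1/2}$ for some $k\in\mathcal K_0$, take $\mathcal K=\{k\}$ and $\alpha_k=\delta T^{-s}$.

Otherwise all $p_k$ and $q_k$ with $k\in\mathcal K_0$ lie in $[cn^{-1/2},C]$. Divide this range into at most $C\lambda$ intervals whose endpoints have ratio at most $T^{s-d/2}$. By the pigeonhole principle there is $\mathcal K\subset\mathcal K_0$ on which the $p_k$ lie in one interval, the $q_k$ lie in one interval, and $S=\sum_{k\in\mathcal K}(p_kq_k)^{-2}\ge cnT^{-2s}$. Take $\alpha_k=\delta T^{-s}/(p_kq_k\sqrt S)$.

In both cases $\sum\alpha_l^2=\delta^2T^{-2s}$, so $\sum\alpha_l\le C\delta T^{d/2-s}$. For every $k\in\mathcal K$ we then have
\[
\sqrt n\,\alpha_kp_kq_k\le C\delta,\qquad \sum_l\alpha_lp_l\le C\delta p_k,\qquad \sum_l\alpha_lq_l\le C\delta q_k .
\]
Let $a_k=\theta_k\alpha_k$ with $\theta\in\{-1,1\}^{\mathcal K}$. For small $\delta$ we have $\sum|a_k|\le1/2$, and by lemma \ref{lemTV} a change of one sign moves $P_a$ by at most $1/2$ in total variation.

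The functions $f_0(x)\cos(k^Tx)$, $k\in\mathcal K$, have Fourier transforms with disjoint supports inside $\{|t|\le T+2R\}$. So they are orthogonal, each with squared norm $\|f_0\|_{L_2}^2/2$, and
\[
\int|\mathcal Ff_a-\phi_0|^2(1+|t|)^{2s}dt\le(2\pi)^d\|f_0\|_{L_2}^2(1+T+2R)^{2s}T^{-2s}.
\]
The right side is bounded in terms of $s,d,R$. Also $f_a$ is even and $f_a\le3f_0/2$. Hence $f_a\in\mathcal S$ for $L\ge L_0(s,d,R)$, and its second moment is at most $C_d/R^2$.

We finish with Assouad's argument. Given $\widetilde f$, let $\widetilde\theta_k$ be the sign of the inner product of $\widetilde f-f_0$ with $f_0(x)\cos(k^Tx)$. By Bessel's inequality,
\[
\|\widetilde f-f_a\|_{L_2}^2\ge\tfrac12\|f_0\|_{L_2}^2\,\delta^2T^{-2s}Q,\qquad
Q=\frac{\sum_k\alpha_k^2\mathbf 1\{\widetilde\theta_k\ne\theta_k\}}{\sum_k\alpha_k^2}\in[0,1].
\]
Under the uniform prior on $\theta$, each sign is wrong with probability at least $1/4$. So $Q$ has mean at least $1/4$, and $Q\ge1/8$ with probability at least $1/8$.
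\end{proof}

For light-tailed noise, neither the size of the window nor the derivatives have much effect on the envelope.

\begin{lemma}\label{lemwin}
Under 3.a), for all $\rho,R>0$ and $0<\delta<1$ there is $C$ such that $\Psi_R^*\le C\Psi_\rho^{1-\delta}$ on $\R^d$.
\end{lemma}

\begin{proof}
The function $z\mapsto\psi(t+z)$ is entire on $\mathbf C^d$. It is bounded on compact sets, uniformly in $t\in\R^d$.

Let $I=[-\rho/\sqrt d,\rho/\sqrt d]$, and let $\mathcal G$ be the Green function of $\mathbf C\setminus I$ with pole at infinity. It is continuous, vanishes on $I$, is harmonic elsewhere and tends to infinity. Choose $\Gamma$ so large that $\mathcal G\le\delta\Gamma/d$ on the disc of radius $R+1$. Choose $M\ge1$ that bounds $|\psi(t+z)|$ on $\{\mathcal G\le\Gamma\}^d$ for all $t$.

Suppose an entire function $F$ of one variable satisfies $|F|\le M$ on $\{\mathcal G\le\Gamma\}$ and $|F|\le M\mu$ on $I$, where $\mu\le1$. The maximum principle for $\log|F|$ gives $|F|\le M\mu^{1-\mathcal G/\Gamma}\le M\mu^{1-\delta/d}$ on the disc. Apply this to one coordinate at a time, starting from $\mu=\Psi_\rho(t)$. Since $(1-\delta/d)^d\ge1-\delta$, we get $|\psi(t+z)|\le M\Psi_\rho(t)^{1-\delta}$ on the polydisc of radius $R+1$. Cauchy's estimates then bound the derivatives.
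\end{proof}

\begin{proof}[Proof of corollary \ref{cor1}]
Suppose 3.a). Since $\psi$ is analytic, all the weights $w_\rho,w_\rho^*$ are positive and continuous. So $J_{w_1}(T_n)=n$ and $T_n\to\infty$.

Let $w,w'$ be any two of these weights, and let $0<\delta<1$. By lemma \ref{lemwin}, $w(t')\le Cw'(t)^{1-\delta}$ whenever $|t-t'|\le1$. Let $T\ge1$ and $|t|\le T$. Integrating over $\{t':|t'|\le T,\ |t'-t|\le1\}$, whose volume is bounded below, gives $w'(t)^{-2(1-\delta)}\le CJ_w(T)$. Together with the case $t'=t$, this yields
\[
w'(t)^{-2}=w'(t)^{-2(1-\delta)}w'(t)^{-2\delta}\le Cw(t)^{-2}J_w(T)^{\delta/(1-\delta)}.
\]
Hence $J_{w'}(T)\le CJ_w(T)^{1/(1-\delta)}$ for $T\ge1$. Taking $\delta$ small in terms of $\tau$, we get for large $n$
\[
J_{w_\rho}(T_{n^{1-\tau}})\le n,\qquad J_{w_1^*}(T_{n^{1+\tau}})\ge n(\log n/\log2)^2 .
\]
Also $2\le T_{n^{1+\tau}}\le Cn^{(1+\tau)/2}\le n$. Theorems \ref{thm1} and \ref{thm2} now give the two bounds. The comparison with $T_n^{-s}$ holds because $J_{w_1}(T)/T^{2s}$ is increasing.

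For the second part, note that for $T\ge1$
\begin{equation}\label{poly}
\int_{|t|\le T}\pi_\beta(t)^{-2}\pi_\beta(A^Tt)^{-2}dt\asymp T^{4d\beta+d}.
\end{equation}
The upper bound is immediate. For the lower bound, the integrand is at least $\prod_l|(\Theta t)_l(\Theta A^Tt)_l|^{2\beta}$, which is homogeneous of degree $4d\beta$ and positive almost everywhere. A bounded shift changes $\pi_\beta$ by a bounded factor. So under 3.b), both $w_\rho(t)$ and $w_R^*(t)$ are of exact order $\pi_\beta(t)\pi_\beta(A^Tt)$.

Theorem \ref{thm1} gives the upper bound. In theorem \ref{thm2} take $T=C_1n^{1/(2s+4d\beta+d)}$ with $C_1\ge1$. Then $\log n/\log T\le2s+4d\beta+d$, so \eqref{lowcond} holds when $C_1$ is large. From 3.b), this lower bound uses only \eqref{deriv}.
\end{proof}

\section{Proof of theorem \ref{thm3}}
\begin{proof}[Proof of part 1]
Suppose $\psi=0$ on the ball of radius $g$ centred at $t_0$. By symmetry it also vanishes on the ball centred at $-t_0$, and $|t_0|\ge g$ because $\psi(0)=1$. Choose $g'<g$ with $\sigma g'>2j_d$.

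The first Dirichlet eigenvalue of the ball $\{|t|<g'/2\}$ is $(2j_d/g')^2$, with a radial eigenfunction. So there is a smooth, real, even function $\chi$, compactly supported in this ball, with $\int\chi^2=1$ and $\int|\nabla\chi|^2<\sigma^2$. A random vector $V$ with density $(2\pi)^{-d}|\mathcal F\chi|^2$ has characteristic function $\chi\star\chi$ and satisfies $\E|V|^2=\int|\nabla\chi|^2<\sigma^2$. Let $f_1$ be the density of $AV$. Its characteristic function vanishes outside $\mathcal E=\{t:|A^Tt|\le g'\}$.

Take $0<b<\min(g',g-g')$, put $f_2(x)=b^df_\circ(bx)$, and define
\begin{equation}\label{fpm}
f_\pm(x)=(1-\delta)f_1(x)+\delta f_2(x)\big(1\pm\cos(t_0^Tx)\big).
\end{equation}
Since $|t_0|>b$, these are two different even Schwartz densities. They belong to $\mathcal S_\sigma$ when $\delta>0$ is small and $L$ is large. Let $\mathcal N$ be the union of the closed balls of radius $b$ centred at $\pm t_0$. The characteristic functions $\phi_\pm$ agree outside $\mathcal N$ and vanish outside $\mathcal E\cup\mathcal N$.

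Compare the products \eqref{joint} for $\phi_+$ and $\phi_-$. If no $t_j$ lies in $\mathcal N$, they are equal. Otherwise let $j$ be the last index with $t_j\in\mathcal N$, which exists because $0\notin\mathcal N$. If $t_{j+1}\notin\mathcal E$, then $\phi_\pm(t_{j+1})=0$. If $t_{j+1}\in\mathcal E$, then $t_j-A^Tt_{j+1}$ is within $b+g'<g$ of $t_0$ or $-t_0$, so $\psi$ vanishes there. In either case both products are zero. Hence $(W_j)$ has the same law under $f_+$ and $f_-$, and so does $(Y_j)$.
\end{proof}

\begin{proof}[Proof of part 2]
Choose $g'$ with $g<g'<2j_d/\sigma$. We claim that there is $D_0$ such that every random vector $V$ with $\E|V|^2\le\sigma^2$ satisfies
\begin{equation}\label{far}
|\E e^{\im z^TV}|\ge1/D_0\quad\text{for some }z\text{ with }g'\le|z|\le D_0 .
\end{equation}
If not, take a counterexample for each large integer $D_0$. Their laws are tight. A weak limit has second moment at most $\sigma^2$, and its characteristic function vanishes for $|z|\ge g'$. This contradicts \eqref{EGR}.

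Put $D_1=\|A^{-1}\|D_0$ and $D=2D_1+3g$. For $f\in\mathcal S_\sigma$, apply \eqref{far} to $V=A^{-1}\epsilon_1$ and let $u=(A^T)^{-1}z$. Then
\[
|\phi(u)|\ge1/D_0,\qquad g<|A^Tu|\le|u|\le D_1 .
\]
The exceptional balls do not meet $\{|t|\le D_1\}$, so $|\psi|$ is bounded below there. Thus $|\omega(\pm u)|\ge c$ uniformly in $f$. For $r\ge2D_1$ and small $\kappa$, both $u$ and $-u$ belong to $U_f$.

For any $t$, the distance between $t+A^Tu$ and $t-A^Tu$ lies strictly between $2g$ and $D-2g$. The two points cannot lie in the same exceptional ball, nor in two different ones. So at least one of them is outside all the balls. The same is true of the two points $\pm u-A^Tt$. Therefore
\[
w_f(t)\ge c\,\pi_\beta(t)\pi_\beta(A^Tt)\qquad\text{for all }t\text{ and all }f\in\mathcal S_\sigma,
\]
and the upper bound follows from theorem \ref{thm1} and \eqref{poly}.

Finally, suppose \eqref{deriv}. Take $R$ so large that $\|A^{-1}\|^2C_d/R^2\le\sigma^2$. The densities used in theorem \ref{thm2} then belong to $\mathcal S_\sigma$, and the lower bound follows as in part 2 of corollary \ref{cor1}.
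\end{proof}

\end{document}
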